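# A Learning With Errors Based Keyless Anomaly Detector for Linear Systems that Tolerates Any Packet Loss and Hides Normal Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a detector works without a key and tolerates packet loss, an eavesdropper can run it on any subset of the packets. We show that such a detector can nevertheless hide normal data completely. The result is for linear plants whose noise energy is bounded on each time window. It assumes uncompromised sensor keys and the hardness of Learning With Errors (LWE) with a subexponential modulus-to-noise ratio. Whichever packets of a window arrive, the alarm is raised if explaining them requires at least $1+\epsilon$ times the allowed noise norm. Normal data are computationally hidden, and an abnormal window discloses at most its parity residue. The cost is polynomial, although not practical. We then determine the statistical price of privacy for Gaussian signals of bounded covariance whose samples are encrypted separately. At loss rate $\delta\le1/2$, privately detecting injected white noise of variance $\theta\le1$ takes $\theta^{-2}e^{\Theta(\delta/\theta)}$ samples up to constant factors, whereas $O(\theta^{-2})$ suffice without privacy.

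## I. Introduction

Encrypted control lets an untrusted server operate a feedback loop without seeing its signals [1], [2]. The same encryption keeps the server from noticing faults and sensor attacks. Early remedies relied on a key holder or on an interactive protocol [3], [4].

Jang, Lee, Kim, Tanaka, and Shim [5] asked for detection without the key. They placed the masks of an LWE based scheme on the zero-dynamics of the controller, so that the residue appears as a plaintext, and proved that nothing beyond the residue leaks. The residue may say a great deal, however. Their observer based controller satisfies
$$x(t+1)=(A_p+B_pK)x(t)+Lr(t),\qquad y(t)=C_px(t)+r(t),$$
so a stable filter driven by $r$ recovers $y$ asymptotically. The multi-sensor extension [6] discloses one residue for each sensor subset of a given size, and proposes disclosing only the alarm as future work. In [7], unmodified LWE ciphertexts are tested directly, and detection power is traded against the strength of the encryption.

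When every packet arrives, private simultaneous messages [8] can disclose the alarm alone. In a network, packets are lost, sensors fail, and attackers jam links. The detector must then work on whatever subset it receives, so an eavesdropper holding all $n$ packets has $2^n$ alarms to choose from. Running one protocol per subset has exponential cost. Beimel, Ishai, and Kushilevitz [9] related this setting to program obfuscation, even for simple functions.

In this paper, we solve the problem for the chi-square test of a linear plant, under LWE and with the keys kept on the plant side. One ciphertext of polynomial size per measurement and window serves all loss patterns. Up to a factor $1+\epsilon$ in the noise bound, the keyless detector finds every anomaly that a plaintext detector without false alarms could find in the same window. As long as the data fit the model, the entire traffic is indistinguishable from an encryption of the zero signal (Theorems 1 and 2). To our knowledge, no earlier scheme combines these properties.

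The idea is to make the residue the *gain of a wiretap channel*. Each sensor multiplies its measurement by a secret codeword and adds simulated noisy outputs of the plant. On every subset of packets, the codeword is then received with an amplitude proportional to the norm of the optimal residue for that subset. The codeword is therefore decodable on anomalous data, while on normal data its hash is statistically hidden. That hash is the lock of a public program that raises the alarm.

Furthermore, we show that packet loss gives privacy a statistical price that no cryptography can remove. For Gaussian signals with separately encrypted samples, a private detector must treat random losses as if they had been chosen after looking at the data. For white-noise injection, this yields a lower bound that is exponential in the ratio of loss rate to attack power. Our scheme attains it up to constants, including the constant in the exponent (Theorem 3). In particular, disclosing only the alarm does not by itself give privacy in a lossy network.

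Several ingredients are borrowed. Wiretap codes [10], [11] were used for secret sharing in [12], and for weighted thresholds with a gap in [13]; the latter correspond to independent measurements without dynamics. Secrecy that holds while a predicate is false comes from predicate encryption [14]. We obtain it through lockable obfuscation [15], [16], as [17] does for conjunctions of predicates on separate inputs. Locking a homomorphic decryption circuit is a known device [18]. The lower bound uses the rejection-sampling description of data that are missing not at random [19].

Section II formulates the problem, and Section III constructs the scheme. Section IV applies it to dynamic systems. Section V proves the statistical limit, and Section VI concludes.

*Notation:* Let $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$, and let $\lceil\cdot\rfloor$ denote rounding. The Euclidean or $L^2$ norm is $\|\cdot\|$, and $\|x\|_\Sigma=(x^\top\Sigma^{-1}x)^{1/2}$. For $S\subset[n]$, $y_S$ and $\Phi_S$ consist of the rows in $S$, and $\Sigma_S$ is the principal submatrix. Statistical distance is $\Delta$, and the security parameter is $\lambda$. In expectations, $u$ is a standard normal variable. Information is measured in nats.

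## II. Preliminaries and Problem Formulation

### A. LWE based tools and channel codes

**Assumption 1.** Decisional LWE [20] with a subexponential modulus-to-noise ratio is hard for polynomial-size circuits.

**Proposition 1.** Under Assumption 1, pseudorandom functions exist, as do the following.

1. *Leveled homomorphic encryption* [21]. For any polynomial depth bound, there is a semantically secure public-key scheme such that $\mathsf{Dec}_{\mathsf{sk}}(\mathsf{Eval}(f,\mathsf{Enc}_{\mathsf{pk}}(x)))=f(x)$ for every circuit $f$ within that depth. Inputs are encrypted bit by bit, and the ciphertext length per output bit does not depend on $f$.
2. *Lockable obfuscation* [15], [16], with perfect correctness [22]. There is a polynomial $k_0=k_0(\lambda)\ge\lambda$ with the following property. For a circuit $P$ with $k_0$ output bits and $\mathsf{lock}\in\{0,1\}^{k_0}$, the efficiently generated program $\mathsf{Obf}(P,\mathsf{lock})$ returns $1$ exactly when $P(x)=\mathsf{lock}$. If $\mathsf{lock}$ is uniform and independent of $P$ and of the adversary's side information, this program is computationally indistinguishable from one simulated from the dimensions of $P$ alone.

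**Proposition 2** (polar codes [23], [24]). Consider a binary-input symmetric memoryless channel with $K$ outputs and efficiently computable transition probabilities. Given $\gamma>0$, $\kappa$, and $M_0$, one can construct in time $\mathrm{poly}(K,1/\gamma,\kappa,M_0)$ a binary linear code of length $M\ge M_0$ whose rate is at least the capacity minus $\gamma$. It has a polynomial-time decoder with error probability at most $2^{-\kappa}$.

### B. Problem formulation

Consider a window of $n$ quantized measurements $y_i\in\mathbb Y:=\mathbb Z\cap[-Y,Y]$. In normal operation,
$$y=\Phi\xi+\Gamma\omega,\qquad \|\omega\|\le\tau. \tag{1}$$
Here $\xi\in\mathbb R^m$ collects unknown states and inputs and is unrestricted, and $\omega$ collects the noises. The quantities $\Phi$, $\Gamma$, and $\tau^2$ are rational and public, and $\Sigma:=\tau^2\Gamma\Gamma^\top$ is positive definite with smallest eigenvalue $\sigma$. For a received set $S$, define
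$$\rho_S(y):=\min_\xi\|y_S-\Phi_S\xi\|_{\Sigma_S}=\min\{\|\omega\|/\tau:\ y_S=\Phi_S\xi+\Gamma_S\omega\}, \tag{2}$$
with $\rho_\emptyset=0$. The class of $y_S$ modulo $\operatorname{im}\Phi_S$ is the *parity residue* [25], and $\tau^2\rho_S^2$ is its chi-square statistic. The second expression in (2) shows that $\rho_S$ is nondecreasing in $S$, and that (1) implies $\rho_S(y)\le1$ for all $S$.

A *scheme* has three efficient algorithms. Setup produces public parameters $\mathsf{pp}$ and sensor keys $\mathsf{ek}_i$. Encryption computes one ciphertext $\mathbf c_i$ from $\mathsf{ek}_i$ and $y_i$ alone. Detection computes a bit $\mathsf{Alarm}(\mathsf{pp},S,\mathbf c_S)$. The sensors do not communicate and do not know $S$. As in [5], an attacker may corrupt measurements before encryption but does not hold the keys. It may also delete any packets.

Privacy is defined by a game with a hidden bit $\beta$. The adversary receives $\mathsf{pp}$, adaptively submits triples $(i,y_i^0,y_i^1)$ with distinct indices, and receives the encryptions of $y_i^\beta$. Let $T$ be the set of submitted indices. The queries are *admissible* if
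$$\rho_T(y^0)\le1\ \text{ and }\ \rho_T(y^1)\le1, \tag{3a}$$
or if
$$y_T^0-y_T^1\in\operatorname{im}\Phi_T. \tag{3b}$$
The advantage is the absolute difference, between $\beta=0$ and $\beta=1$, of the probability that the queries are admissible and the adversary outputs $1$.

Below, "polynomial" refers to $\lambda$, $1/\epsilon$, and the bit length of $(\Phi,\Sigma,Y,\epsilon)$. In security statements, these are polynomially bounded in $\lambda$.

**Problem 1.** Given a rational $\epsilon\in(0,1]$, find a polynomial-time scheme with the following properties.

- **Detection.** Except with probability $O(2^{-\lambda})$ over the setup, simultaneously for all $S$ and $y$, the alarm is $0$ if $\rho_S(y)\le1$ and is $1$ if $\rho_S(y)\ge1+\epsilon$.
- **Privacy.** Every efficient adversary has negligible advantage.

Taking $y^1=0$ in (3a) shows that normal data are completely hidden. Condition (3b) says that abnormal data disclose at most their residue, which is the type of guarantee given in [5].

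**Remark 1.** Little more could be required. If $\rho_S(y)<1+\epsilon$, noise of norm below $(1+\epsilon)\tau$ explains the received data. Even a plaintext detector must then stay silent, if it is to have no false alarms at that noise level.

Also, abnormal data cannot always be hidden. Take $\Phi=0$, $\Sigma^{-1}=\operatorname{diag}(1,3\epsilon,\dots,3\epsilon)$, $y_1=1$, and $y_i\in\{0,1\}$ for $i>1$. In any scheme with the detection property, the alarm on $S=\{1,i\}$ equals $y_i$.

## III. Proposed Encryption Scheme

We first treat $\Phi=0$, so that $\rho_S(y)=\|y_S\|_{\Sigma_S}$. Section III-C removes this restriction. Put
$$Q:=(n|\mathbb Y|^2+1)^n,\qquad \kappa:=\lambda+\lceil\log_2Q\rceil. \tag{4}$$
The number $Q$ bounds both the number of pairs $(S,y_S)$ and the number of query sequences. Note that $\kappa$ is polynomial.

### A. The residue as the gain of a wiretap channel

We need a code that is decodable at amplitude $1$ and secret at amplitude $1/(1+\epsilon)$. It comes from the usual combination of coding and hashing.

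**Lemma 1.** One can construct in polynomial time an efficiently samplable code $\mathcal C\subset\{\pm1\}^M$ and an efficient decoder $\mathsf{Decode}$, which reads its input only through comparisons of the entries with $K$ rational thresholds, such that the following hold. Let $g$ be uniform in $\mathcal C$, let $h$ be a uniform affine map from $\{\pm1\}^M\cong\mathbb F_2^M$ to $\mathbb F_2^{k_0}$, let $\nu\sim\mathcal N(0,I_M)$, and let $U$ be uniform in $\mathbb F_2^{k_0}$, all independent. Then:

1. $\Pr[\mathsf{Decode}(g+\nu)\ne g]\le2^{-\kappa}$.
2. For every $0\le\alpha\le1/(1+\epsilon)$,
$$\Delta\big((h,\alpha g+\nu,h(g)),\,(h,\alpha g+\nu,U)\big)\le2^{-\kappa}.$$

*Proof.* The binary-input Gaussian channel with amplitude $\alpha$ has capacity
$$\mathsf{cap}(\alpha)=\ln2-\mathbb E\ln(1+e^{-2\alpha(\alpha+u)}).$$
Its derivative with respect to $\alpha^2$ is half the minimum mean-square error [26]. That error is nonincreasing in $\alpha$ and positive at $\alpha=1$. Since $1-(1+\epsilon)^{-2}\ge3\epsilon/4$, there is an absolute rational constant $c\in(0,1)$ such that $\gamma:=c\epsilon$ satisfies
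$$\mathsf{cap}(1)-\mathsf{cap}(\alpha)\ge4\gamma\quad\text{for }\alpha\le1/(1+\epsilon).$$

Let $X$ be a uniform sign and $Z=X+u$. Choose a symmetric uniform quantizer $\mathsf q$ with $K=\mathrm{poly}(1/\gamma)$ thresholds and $\mathbb E|Z-\mathsf q(Z)|\le\gamma/2$. Entropy is at most cross-entropy, and $z\mapsto\ln(1+e^{-2z})$ is $2$-Lipschitz. Hence
$$H(X\mid\mathsf q(Z))\le\mathbb E\ln(1+e^{-2X\mathsf q(Z)})\le H(X\mid Z)+\gamma.$$
Apply Proposition 2 to the quantized channel, with $M\ge8(\kappa+k_0+1)/\gamma^2$. This gives the first claim and
$$\ln|\mathcal C|\ge M(\mathsf{cap}(1)-2\gamma)\ge M(\mathsf{cap}(\alpha)+2\gamma). \tag{5}$$

For the second claim, let $p(z\mid g)$ be the density of $\alpha g+\nu$, and let $p_*$ be its average over all of $\{\pm1\}^M$. Then
$$\imath(g,z):=\ln\frac{p(z\mid g)}{p_*(z)}=\sum_{j=1}^M\big(\ln2-\ln(1+e^{-2\alpha g_jz_j})\big).$$
For each $g$, this is a $2\sqrt M$-Lipschitz function of $\nu$ with mean $M\mathsf{cap}(\alpha)$. By Gaussian concentration [27], it exceeds $M(\mathsf{cap}(\alpha)+\gamma)$ with probability at most $e^{-M\gamma^2/8}$.

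Let $\pi(g,z)$ be the joint density with this event removed, and put $\pi(z)=\sum_g\pi(g,z)$. By (5), $\pi(g,z)\le e^{-M\gamma}p_*(z)$. Pairwise independence of $h$ and the Cauchy–Schwarz inequality give, for each $z$,
$$\mathbb E_h\sum_{v\in\mathbb F_2^{k_0}}\Big|\sum_{g:h(g)=v}\pi(g,z)-2^{-k_0}\pi(z)\Big|\le\Big(2^{k_0}\sum_g\pi(g,z)^2\Big)^{1/2}\le\big(2^{k_0}e^{-M\gamma}p_*(z)\pi(z)\big)^{1/2}.$$
Since $\int\sqrt{p_*\pi}\le1$, the statistical distance is at most $e^{-M\gamma^2/8}+\frac12(2^{k_0}e^{-M\gamma})^{1/2}\le2^{-\kappa}$. ∎

Now draw independent masks $\tilde b_1,\dots,\tilde b_M\sim\mathcal N(0,(1+\epsilon)^2\Sigma)$. Each is an output of the model (1) driven by simulated Gaussian noise. Consider
$$\tilde z_j:=g_jy+\tilde b_j\in\mathbb R^n,\qquad j\in[M]. \tag{6}$$
The $i$-th entries of these vectors depend on the data only through $y_i$. The next lemma explains why one set of masks serves all loss patterns.

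**Lemma 2.** Fix $S\ne\emptyset$ and $y_S$, and put $\rho=\rho_S(y)$ and $\alpha=\rho/(1+\epsilon)$. An invertible linear map, determined by $(S,y_S)$, takes $(\tilde z_{j,S})_{j\in[M]}$ to $(\alpha g+\nu,\nu')$. Here $\nu$ and $\nu'$ are standard Gaussian, and $g,\nu,\nu'$ are independent. If $\rho>0$, then
$$\rho^{-2}y_S^\top\Sigma_S^{-1}\tilde z_{j,S}=g_j+\nu_j/\alpha. \tag{7}$$

*Proof.* Write $\Sigma_S^{-1/2}y_S=\rho e$ with a unit vector $e$. The covariance of $\tilde b_{j,S}$ is $(1+\epsilon)^2\Sigma_S$. Therefore $(1+\epsilon)^{-1}\Sigma_S^{-1/2}\tilde z_{j,S}$ equals $\alpha g_je$ plus a standard Gaussian vector. Split it into its components along $e$ and orthogonal to $e$. Dividing the first component by $\alpha$ gives (7). ∎

### B. Proposed encryption scheme

The vectors (6) protect $h(g)$, but they reveal information about $y$. We therefore encrypt them, decode homomorphically, and publish a program that recognizes an encryption of $h(g)$.

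Choose an integer $\mathsf L$ of polynomial bit length such that
$$\eta:=\frac{1+\sqrt{n/\sigma}}{\mathsf L}\le\frac{2^{-\kappa}}{MK}. \tag{8}$$
Rounded real random variables are sampled with polynomial word length, within total statistical distance $2^{-\lambda}$ of their exact law. Statistical arguments below use the exact law, which changes each final bound by $O(2^{-\lambda})$.

**Algorithm 1.**

*Setup.*

1. Sample $g$, $h$, the masks $\tilde b_j$, and $\zeta\sim\mathcal N(0,I_M)$. Put $b_j=\lceil\mathsf L\tilde b_j\rfloor$.
2. Generate $(\mathsf{pk},\mathsf{sk})$ for a depth that covers all circuits $f_S$ defined below.
3. Compute $\tilde P=\mathsf{Obf}(\mathsf{Dec}_{\mathsf{sk}},h(g))$.
4. Output $\mathsf{pp}=(\mathsf{pk},h,\lceil\mathsf L\zeta\rfloor,\tilde P)$ and $\mathsf{ek}_i=(\mathsf{pk},g,(b_{j,i})_{j\in[M]})$.

*Encryption of $y_i$.* Compute $z_{j,i}=\mathsf Lg_jy_i+b_{j,i}$ for $j\in[M]$, and send
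$$\mathbf c_i=\mathsf{Enc}_{\mathsf{pk}}(y_i,z_{1,i},\dots,z_{M,i}).$$

*Detection.* Output $\tilde P(\mathsf{Eval}(f_S,\mathbf c_S))$, or $0$ if $S=\emptyset$.

The circuit $f_S$ computes the rational number $\rho^2=y_S^\top\Sigma_S^{-1}y_S$. If $\rho<1+\epsilon$, it outputs the zero string. Otherwise it puts $\alpha=\rho/(1+\epsilon)$, computes
$$\hat g_j=\frac{y_S^\top\Sigma_S^{-1}z_{j,S}}{\mathsf L\rho^2}+\sqrt{1-\alpha^{-2}}\;\frac{\lceil\mathsf L\zeta_j\rfloor}{\mathsf L} \tag{9}$$
to within $1/(2\mathsf L)$, and outputs $h(\mathsf{Decode}(\hat g))$. The second term of (9) brings the noise up to the level for which the decoder was designed. These circuits have polynomial size, uniformly in $S$.

**Proposition 3.** Except with probability $O(2^{-\lambda})$ over the setup, for all $S$ and $y$, Algorithm 1 raises the alarm if and only if $\rho_S(y)\ge1+\epsilon$.

*Proof.* The alarm is raised exactly when $f_S$ outputs $h(g)$. As $h(g)\ne0$ except with probability $2^{-k_0}$, the case $\rho<1+\epsilon$ follows.

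Fix $(S,y_S)$ with $\rho\ge1+\epsilon$. By (7), the value of (9) without rounding is
$$g_j+\nu_j/\alpha+\sqrt{1-\alpha^{-2}}\,\zeta_j.$$
This is $g$ plus independent standard Gaussian noise. By Lemma 1, it decodes to $g$ except with probability $2^{-\kappa}$.

Since $y$ is integer-valued, $z_j=\lceil\mathsf L\tilde z_j\rfloor$. By the Cauchy–Schwarz inequality and $\rho\ge1$, this rounding changes the first term of (9) by at most $\sqrt{n/\sigma}/(2\mathsf L)$. The other errors add at most $1/\mathsf L$, so the total is at most $\eta$. The decoded word can change only if some unrounded entry lies within $\eta$ of a threshold. The normal density is below $1/2$, so this has probability at most $MK\eta\le2^{-\kappa}$.

A union bound over at most $Q$ pairs $(S,y_S)$ completes the proof. ∎

In closed loop, future measurements may depend on past ciphertexts, for instance through the attacker's deletions. The following lemma handles this dependence.

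**Lemma 3.** Consider two experiments. Each draws a random key, sends an initial message determined by the key, and answers queries by a function of the key and the query. Let $\mathcal G$ be a set of at most $Q$ query sequences. Suppose that, for each fixed sequence in $\mathcal G$, the joint laws of the message and the answers in the two experiments are within distance $2^{-\kappa}$. Then, for any adaptive algorithm, efficient or not, the probability that its queries lie in $\mathcal G$ and it outputs $1$ differs between the experiments by at most $2^{-\lambda}$.

*Proof.* Fix the algorithm's coins and a sequence in $\mathcal G$. Whether the algorithm makes exactly these queries and outputs $1$ is determined by the message and the answers to this sequence. The probability of that event therefore changes by at most $2^{-\kappa}$. Sum over $\mathcal G$ and use (4). ∎

**Proposition 4.** Under Assumption 1, every efficient adversary has negligible advantage against Algorithm 1 when admissibility means (3a).

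*Proof.* Fix $\beta$. We modify the game three times, tracking the probability that (3a) holds and the adversary outputs $1$.

First, replace the lock $h(g)$ by an independent uniform string $U$. Consider a stronger adversary that receives $(h,\zeta,\mathsf{lock})$ and, for each query, the unencrypted values $(z_{j,i})_j$. It can generate the homomorphic keys, the program $\tilde P$, and the ciphertexts by itself. For a fixed sequence satisfying (3a), its answers are roundings of $(\tilde z_{j,T})_j$. By Lemma 2, they are a randomized function of $\alpha g+\nu$ with $\alpha\le1/(1+\epsilon)$. Lemma 1 bounds the distance for this sequence by $2^{-\kappa}$. By Lemma 3, the tracked probability changes by $O(2^{-\lambda})$.

Second, replace $\tilde P$ by a simulated program. The lock is now independent of $\mathsf{sk}$, $g$, $h$, $\zeta$, and the masks. The change is thus negligible by the security of lockable obfuscation.

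Third, replace every $\mathbf c_i$ by an encryption of the zero string. The key $\mathsf{sk}$ is no longer used, so semantic security applies.

The last game does not depend on $\beta$. ∎

### C. Unknown states and inputs

For general $\Phi$, we first add a large noise-free trajectory to the data. This is the idea of [5], a mask that produces no residue. It also provides the protection that remains after an alarm.

**Theorem 1.** Under Assumption 1, Problem 1 has a solution for every model (1).

*Proof.* By Cramer's rule for the normal equations, one can compute a bound $D$ of polynomial bit length with the following property. For every $S$ and every $x\in\mathbb Z^S$ with $\|x\|_\infty\le2Y$, the problem $\min_\xi\|x-\Phi_S\xi\|_{\Sigma_S}$ has a minimizer with $\|\xi\|_1\le D$.

Put $R_1=2^\kappa D$. Choose integers $R_2$ and $\mathsf L_0$ of polynomial bit length such that
$$\frac{D+\sqrt mR_1}{R_2}\le\frac\epsilon8,\qquad \frac{\sqrt{n/\sigma}}{2\mathsf L_0}\le\frac\epsilon8.$$
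At setup, draw $\xi_0$ uniformly from $[-R_1,R_1]^m$, and add the $i$-th entry of $\lceil\mathsf L_0\Phi\xi_0\rfloor$ to $\mathsf{ek}_i$. The sensors form the entries of
$$\bar y=\mathsf L_0y+\lceil\mathsf L_0\Phi\xi_0\rfloor.$$
They encrypt $\bar y$ by Algorithm 1, set up independently for the enlarged range, the gap $2\epsilon/5$, and the matrix
$$\bar\Sigma=\mathsf L_0^2(1+\epsilon/4)^2\Sigma',\qquad \Sigma':=\Sigma+R_2^2\Phi\Phi^\top.$$
All bit lengths remain polynomial.

*Detection.* The minimum-norm formula gives
$$\|x\|_{\Sigma'_S}^2=\min_\xi\big\{\|x-\Phi_S\xi\|_{\Sigma_S}^2+\|\xi\|^2/R_2^2\big\}.$$
For $x=y_S+\Phi_S\xi_0$, it follows that $\rho_S(y)\le\|x\|_{\Sigma'_S}\le\rho_S(y)+\epsilon/8$. For the upper bound, take $\xi$ to be $\xi_0$ plus a short minimizer for $y_S$. Rounding changes this norm by at most $\epsilon/8$. Hence
$$\Big|(1+\epsilon/4)\|\bar y_S\|_{\bar\Sigma_S}-\rho_S(y)\Big|\le\epsilon/4. \tag{10}$$
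Thus $\rho_S(y)\le1$ implies $\|\bar y_S\|_{\bar\Sigma_S}\le1$, and $\rho_S(y)\ge1+\epsilon$ implies $\|\bar y_S\|_{\bar\Sigma_S}\ge1+2\epsilon/5$. Proposition 3 applies.

*Privacy.* Split the admissible sequences into those that satisfy (3a) and the rest. By (10), the former are mapped to sequences that satisfy (3a) for the inner scheme. Their contribution to the advantage is negligible by Proposition 4, using a reduction that samples $\xi_0$ itself.

Each remaining sequence satisfies $y_T^0-y_T^1=\Phi_T\xi'$ for some $\xi'$ with $\|\xi'\|_1\le D$. Then
$$\bar y_T^0=\lceil\mathsf L_0(y_T^1+\Phi_T(\xi_0+\xi'))\rfloor,\qquad \bar y_T^1=\lceil\mathsf L_0(y_T^1+\Phi_T\xi_0)\rfloor.$$
Their distance is at most $\Delta(\xi_0+\xi',\xi_0)\le D/(2R_1)\le2^{-\kappa}$. By Lemma 3, these sequences contribute $O(2^{-\lambda})$, even if the adversary sees $\bar y^\beta$ unencrypted. ∎

## IV. Application to Dynamic Systems

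Consider a plant with rational matrices and $p$ sensors,
$$\begin{aligned}x(t+1)&=A_px(t)+B_pu(t)+E_pw(t),\\ y(t)&=C_px(t)+D_pu(t)+v(t)+a(t)\in\mathbb Y^p.\end{aligned} \tag{11}$$
Here $w$ is the process noise, $v$ is the measurement and quantization noise, and $a$ is an attack or fault. The input $u(t)$ may come from any controller. An actuator that reports its input counts as a sensor. Neither stability nor observability is assumed.

Stack the $n=pH$ measurements of the window $\{s,\dots,s+H-1\}$. When $a=0$, they have the form $\Phi\xi+\Gamma\omega$. The vector $\xi$ consists of $x(s)$ and the inputs, and $\omega$ consists of the samples of $w$ and $v$. The matrices do not depend on $s$, and $\Gamma\Gamma^\top\succeq I_n$. Normal operation means that $a=0$ and $\|\omega\|\le\tau$ in every window.

The sensors share one key of a pseudorandom function. For each $s<2^\lambda$, they run the setup of Theorem 1 with coins derived from this key and $s$. At time $t$, each sensor sends the public parameters and its ciphertext for each of the at most $H$ windows containing $t$. Any received packet thus carries the public data needed to process it.

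**Theorem 2.** Suppose that Assumption 1 holds and the shared key is not compromised. Then the cost per step is polynomial in the window parameters and does not grow with $t$. For every efficient adversary that adaptively chooses the measurements and the lost packets, the following hold.

1. Except with negligible probability, in every window the alarm is $0$ if the received data satisfy $\rho_S\le1$, and is $1$ if they satisfy $\rho_S\ge1+\epsilon$.
2. Two measurement streams are computationally indistinguishable, even given all transmitted packets, if (3a) or (3b) holds in each window. In particular, a stream in normal operation is indistinguishable from the zero stream.

*Proof.* The cost bound follows from the construction. Both a wrong alarm and admissibility can be checked efficiently from the adversary's choices. We may therefore replace the pseudorandom function by a random function, at negligible cost in either claim.

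The windows now have independent setups, and only polynomially many are used. The first claim follows from Theorem 1 by a union bound. For the second, switch the windows from $y^0$ to $y^1$ one at a time. Each switch is an instance of the privacy game, in which the reduction simulates the other windows and outputs $0$ unless all windows are admissible. ∎

**Remark 2.** The control loop can use any semantically secure scheme with an independent key. One more hybrid shows that its ciphertexts do not affect the second claim. Signed and time-stamped packets reduce tampering in the network to packet loss.

For Gaussian noise, each lost packet costs at most a constant amount of detectable attack energy.

**Corollary 1.** In the setting of Theorem 2, let $\omega\sim\mathcal N(0,I)$ before quantization, and let $\mu\ge1$. Set
$$k=n-\operatorname{rank}\Phi,\qquad \tau^2=\lceil k+2\sqrt{n\mu}+2\mu\rceil+1,\qquad \epsilon=\tau^{-2}.$$
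Suppose that the sensors quantize with a rational step at most $1/(2\tau\sqrt n)$, rescale to integers, and do not saturate. Then an attack-free window satisfies $\rho_{[n]}\le1$, and so is hidden, except with probability $e^{-\mu}$.

If $\ell$ packets are lost, the received set $S$ and the stacked attack $a$ are independent of $\omega$, and
$$\mathcal E:=\tau^2\rho_S(a)^2\ge2\ell+8\sqrt{n\mu}+24\mu,$$
then the alarm is raised except with probability $2e^{-\mu}+\mathrm{negl}(\lambda)$.

*Proof.* Quantization changes $\tau\rho_S$ by at most $1/(4\tau)$. So the unquantized statistic $X=\tau^2\rho_S^2$ gives normal data if $X\le\tau^2-1$, and gives an alarm if $X\ge\tau^2+4$.

Without attack or loss, $X$ is chi-square with $k\le n$ degrees of freedom. The first claim is then the upper tail bound of [28].

Under attack, $X=\|\nu+e\|^2$, where $\|e\|^2=\mathcal E$ and $\nu$ is standard Gaussian of dimension between $k-\ell$ and $n$. Apply the lower tail bound of [28] to $\|\nu\|^2$ and the Gaussian tail bound to $\nu^\top e$. Except with probability $2e^{-\mu}$,
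$$X\ge k-\ell-2\sqrt{n\mu}+\mathcal E-2\sqrt{2\mathcal E\mu}\ge k-\ell-2\sqrt{n\mu}+\mathcal E/2-4\mu\ge\tau^2+4.\qquad∎$$

## V. The Price of Privacy Under Random Loss

A plaintext detector avoids the term $2\ell$ in Corollary 1 by lowering its threshold when packets are missing. We now show that every private keyless detector pays a penalty of this kind.

Let $y=s+v\in\mathbb R^n$, where $v\sim\mathcal N(0,I_n)$ and $s$ is an independent centered Gaussian signal. Suppose that the covariance $\Psi$ of $y$ is known and that $\Psi\preceq(V-1)I_n$ for a constant $V$. This covers every stationary output of a Schur stable plant driven by white Gaussian noise.

The attack adds an independent vector $a\sim\mathcal N(0,\theta I_n)$ to the monitored signal, with $0<\theta\le1$. Each packet is lost independently with probability $\delta\le1/2$. We allow any scheme with the syntax of Section II-B, reading its inputs to any polynomial precision. The parameters are rational, and $n$ and $1/\theta$ are polynomially bounded in $\lambda$.

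Let $P_F$ and $P_D$ be the alarm probabilities without and with the attack. Let $\mathsf{View}(y)$ consist of $\mathsf{pp}$ and all $n$ ciphertexts, and let $y'$ be an independent copy of $y$. The scheme has *leakage at most $\Lambda$* if no efficient algorithm distinguishes
$$(y,\mathsf{View}(y))\quad\text{from}\quad(y,\mathsf{View}(y'))$$
with advantage above $\Lambda$. This requirement concerns attack-free operation only. Terms negligible in $\lambda$ are omitted in this section.

**Theorem 3.** In this setting, there is a constant $C$, depending only on $V$, such that the following hold for every $\mu\ge1$.

1. Every scheme with leakage at most $\Lambda$ satisfies
$$P_D-P_F\le\Lambda+4\theta\sqrt n\,e^{-\delta/(8\theta)}. \tag{12}$$
2. Under Assumption 1, if $n\ge C\mu\theta^{-2}e^{C\delta/\theta}$, there is a scheme with $P_F\le e^{-\mu}$, $P_D\ge1-2e^{-\mu}$, and leakage at most $2e^{-\mu}$.
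3. A plaintext detector achieves the same bounds on $P_F$ and $P_D$ when $n\ge C\mu\theta^{-2}$.

The lower bound rests on the fact that selectively deleting normal samples can imitate the attack. Let $p_0$ and $p_1$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(0,1+\theta)$.

**Lemma 4.** There is an efficiently computable density $\tilde p$ such that
$$(1-\delta)\tilde p\le p_0,\qquad \|\sqrt{\tilde p}-\sqrt{p_1}\|^2\le13\,\theta^2e^{-\delta/(4\theta)}.$$

*Proof.* If $\theta>\delta$, take $\tilde p=p_0$. The squared distance is at most the relative entropy of $p_1$ with respect to $p_0$, which is $(\theta-\ln(1+\theta))/2\le\theta^2/4$.

If $\theta\le\delta$, put $q=\min\{p_1,e^{\delta/2}p_0\}$, $d=1-\int q$, and $\tilde p=q/(1-d)$. At the point $\sqrt{1+\theta}\,u$ we have $p_1/p_0\le e^{\theta u^2/2}$, and hence
$$0\le1-q/p_1\le\tfrac12(\theta u^2-\delta)_+. \tag{13}$$
Taking expectations gives $d\le\theta/2\le\delta/2$. Since $(1-\delta)e^{\delta/2}\le1-\delta/2$, the first claim follows.

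Let $B=\frac14\mathbb E(\theta u^2-\delta)_+^2$. By (13), $\|\sqrt{p_1}-\sqrt q\|\le\sqrt B$. Also $\|\sqrt q-\sqrt{\tilde p}\|=1-\sqrt{1-d}\le d\le\sqrt B$. Finally, $(x)_+^2\le9e^{x/4}$ and $\mathbb Ee^{u^2/4}=\sqrt2$, so
$$4B=\theta^2\,\mathbb E(u^2-\delta/\theta)_+^2\le13\,\theta^2e^{-\delta/(4\theta)}.\qquad∎$$

*Proof of Theorem 3.* **Part 1.** Given $y$ and a view, the distinguisher samples $v$ from its Gaussian conditional law given $y$. It keeps each packet $i$ independently with probability $(1-\delta)\tilde p(v_i)/p_0(v_i)$, and outputs the alarm on the kept set $S$. Polynomial precision implements this with negligible error.

Each index belongs to $S$ independently with probability $1-\delta$. If the view encrypts $y'$, then $S$ is independent of the view, and the output is $1$ with probability $P_F$.

Suppose that the view encrypts $y$. Conditionally on $S$, the entries of $v_S$ are independent with density $\tilde p$, and are independent of $s=y-v$. Under the real attack the same holds with $p_1$ in place of $\tilde p$. Because measurements are encrypted separately, the alarm probability depends on the data only through $(S,y_S)$. The output is therefore $1$ with probability at least $P_D-\Delta(\tilde p^{\otimes n},p_1^{\otimes n})$.

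Statistical distance is at most the $L^2$ distance between the square roots of the densities, and the square of the latter is subadditive over products. Lemma 4 now gives (12).

**Part 2.** We apply Theorem 1 to the tails of the measurements. Define
$$x_0^2=2V^2(1+2\delta/\theta),\qquad \varphi(x)=(|x|-x_0)_+,\qquad \psi(\varsigma)=\mathbb E\,\varphi(\sqrt\varsigma\,u)^2.$$
The heat equation gives $\psi'(\varsigma)=\Pr[|u|>t]$, where $t=x_0/\sqrt\varsigma$. Conditionally on $|u|>t$, the excess $|u|-t$ has density proportional to $e^{-tz-z^2/2}$. It is thus stochastically dominated by an exponential variable of rate $t$, and its second moment is at most $2/t^2$. Hence $\psi(\varsigma)\le2\varsigma^2\psi'(\varsigma)/x_0^2$, so $(\ln\psi)'\ge1+2\delta/\theta$ on $[1,V]$. Using $1-\delta\ge e^{-2\delta}$, we obtain
$$(1-\delta)\,\psi(\Psi_{ii}+\theta)\ge e^\theta\psi(\Psi_{ii}). \tag{14}$$

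Put $F=\sum_i\psi(\Psi_{ii})$ and $r=\sqrt{2V\mu}$. We have $F\ge n\Pr[|u|>x_0+1]\ge ne^{-c(1+x_0^2)}$ for an absolute constant $c$. For large enough $C$, the hypothesis on $n$ therefore implies $r\le\theta\sqrt F/16$.

Let $X\ge0$ be a $1$-Lipschitz function of a Gaussian vector with covariance at most $VI$. Gaussian concentration and the bound $\operatorname{Var}X\le V$ [27] give
$$\sqrt{\mathbb EX^2}-2r\le X\le\sqrt{\mathbb EX^2}+r, \tag{15}$$
where each inequality fails with probability at most $e^{-\mu}$. Without the attack, and with $\varphi$ applied entrywise, it follows that
$$\|\varphi(y)\|\le(1+\theta/16)\sqrt F \tag{16}$$
except with probability $e^{-\mu}$.

Under the attack, let $F_S=\sum_{i\in S}\psi(\Psi_{ii}+\theta)$. This is a sum of independent variables in $[0,V]$, and its mean $\bar F$ is at least $e^\theta F$ by (14). The Chernoff bound gives $F_S\ge\bar F-r\sqrt{\bar F}$, and hence $\sqrt{F_S}\ge\sqrt{\bar F}-r$, except with probability $e^{-\mu}$. Applying (15) conditionally on $S$ yields
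$$\|\varphi(y+a)_S\|\ge e^{\theta/2}\sqrt F-3r\ge(1+5\theta/16)\sqrt F \tag{17}$$
except with total probability $2e^{-\mu}$.

Choose a rational $\tau$ between $(1+\theta/16)\sqrt F$ and $(1+\theta/8)\sqrt F$. Choose integers $J\ge16\sqrt n/(\theta\sqrt F)$ and $Y\ge2J\tau$. A sensor that reads $x$ encrypts $\min\{Y,\lfloor J\varphi(x)\rfloor\}$ by Theorem 1, with $\Phi=0$, $\Sigma=(J\tau)^2I_n$, and $\epsilon=\theta/9$.

Under (16), the encrypted values satisfy $\rho_{[n]}\le1$. Under (17), either a received value saturates and $\rho_S\ge2$, or
$$\rho_S\ge\frac{1+\theta/4}{1+\theta/8}\ge1+\epsilon.$$
This proves the bounds on $P_F$ and $P_D$. Both $y$ and $y'$ satisfy (16) except with probability $2e^{-\mu}$, so privacy under (3a) gives the leakage bound.

**Part 3.** Raise the alarm when the norm of the received vector exceeds $\sqrt{\operatorname{tr}\Psi_S}+r$. By (15), $P_F\le e^{-\mu}$. The attack increases the root mean square of this norm by at least $\theta\sqrt{|S|/V}/2$. Except with probability $e^{-n/8}\le e^{-\mu}$, we have $|S|\ge n/4$, and the increase then exceeds $3r$ for large enough $C$. The lower bound in (15) completes the proof. ∎

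Consequently, under Assumption 1, the least $n$ that allows $P_D-P_F\ge3/4$ with leakage at most $1/4$ satisfies
$$\tfrac1{64}\,\theta^{-2}e^{\delta/(4\theta)}\le n\le\big\lceil3C\,\theta^{-2}e^{C\delta/\theta}\big\rceil.$$
Privacy costs only a constant factor when the attack power is at least the loss rate. At a fixed positive loss rate, the weakest privately detectable attack has $\theta$ of order $1/\log n$, while a plaintext detector reaches order $1/\sqrt n$.

**Remark 3.** The distinguisher in Part 1 evaluates the alarm once and uses nothing else about the ciphertexts. The bound therefore applies even to an ideal device that discloses only alarms. For example, fix $\delta>0$, let $n=\lceil C\mu\theta^{-2}\rceil$, and let $\theta\to0$. Any keyless implementation of the test in Part 3 then has leakage at least $1-3e^{-\mu}-o(1)$.

**Remark 4.** Separate encryption is needed in Part 1. It is forced when the $n$ samples belong to different, non-communicating sensors. A sensor that combines many of its own samples in one packet is not covered by (12).

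## VI. Conclusion

Under LWE, the chi-square test of a linear plant can be run without a key on any set of received packets, at polynomial cost and with normal data fully hidden. For energy-bounded noise, the only loss in detection power within a window is the factor $1+\epsilon$. For Gaussian noise and separately encrypted samples, privacy has an unavoidable cost, which for white-noise injection is exponential in the ratio of loss rate to attack power.

The construction uses general homomorphic evaluation and lockable obfuscation, and we do not claim that it can run in real time. It also assumes that the sensor keys stay secret. A practical version, and an extension to componentwise noise bounds and nonlinear plants, remain open.
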